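# Polynomial-Time Minimax Rates for Smooth Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models produce high-dimensional data by passing low-dimensional noise through a generator. If the generator is $\beta$-Hölder with $d\ge3$ latent variables, the minimax rate for learning its output law in Wasserstein distance is $n^{-\beta/(2\beta+d-2)}$, up to logarithms. Such a generator may fold, collapse or cross itself. In this generality the known optimal estimator is intractable, and the best polynomial-time guarantee we know of is the rate $n^{-1/d}$ of the empirical measure. This paper gives a polynomial-time estimator that attains the minimax rate, up to logarithms, for all such generators whenever $d\ge2\beta$. Its error bound does not depend on the ambient dimension, and its running time is linear in that dimension. For $d<2\beta$, we improve on $n^{-1/d}$ for all generators and reach the minimax rate for locally bi-Lipschitz ones.

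## 1 Introduction

Adversarial networks, variational autoencoders and one-step diffusion samplers share a common form. They draw a latent vector $Z$ and return $g(Z)\in\mathbb R^D$, often with a latent dimension $d$ far below $D$. This form has also become a statistical model of the data: the observations are assumed to be copies of $g(Z)$ for an unknown smooth map $g$ [SBD21, Cha22, CKKL23].

The sample complexity of this model is understood. The empirical measure has Wasserstein error $O(n^{-1/d})$ and gains nothing from higher smoothness. Stéphanovitch, Aamari and Levrard [SAL24, Theorem 4.1] showed that an adversarial estimator attains the optimal rate $\widetilde O(n^{-\beta/(2\beta+d-2)})$ for every $\beta$-Hölder generator on the torus.

Much less is known about computation. The estimators of [Cha22] and [SAL24, Theorem 4.1] use an optimal discriminator for every pair of candidate generators, and both papers describe them as intractable. To obtain neural network discriminators, [SAL24] assume that $g$ is a non-degenerate embedding with positive reach. Local fitting methods need similar assumptions, because they require the data to look like a single sheet near each point. A general smooth generator can instead stack polynomially many pieces of the latent space in one small ball. This leaves the following question.

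> *Can the law of an arbitrary smooth generator be learned at the minimax rate in polynomial time?*

We answer it affirmatively whenever $d\ge2\beta$. Our contributions are these.

- We show that, at every noise level, the noised data distribution is close to a **nonnegative** mixture from an explicit dictionary of polynomial size. The mixture has small relative variance, however the pieces of the generator overlap.
- We fit these mixtures by greedy maximum likelihood and link them into a reverse Markov chain. Theorem 4.1 gives the minimax rate up to logarithms for $d\ge2\beta$, and a polynomial improvement on $n^{-1/d}$ for every $\beta>1$.
- Theorem 4.2 gives the minimax rate up to logarithms for every $\beta>1$ when the generator is locally bi-Lipschitz. Self-intersections and boundaries are still allowed.

The case of degenerate generators with $d<2\beta$ remains open: our rate there is not the minimax rate.

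### 1.1 Related Work

The closest work is [SAL24], whose general model we study; their smoothness $\beta+1$ is our $\beta$. Other relevant work falls into two groups.

**Statistical Theory of Generative Models.** Earlier rates for this model were $n^{-1/d}$ [SBD21], $\widetilde O(n^{-\beta/(2\beta+d)})$ for an adversarial estimator [Cha22], and $\widetilde O(n^{-\beta/(2\beta+2d)})$ for maximum likelihood on data noised at one level [CKKL23]. Optimal rates are known for smooth densities [NB22] and on manifolds with positive reach [Div22, TY23]. On such manifolds, [ADR24] control the dependence on $D$ through subspaces spanned by nearby samples. Our interpolants serve the same purpose. Weighting errors by their noise level is the route to $W_1$ rates for diffusion models in [OAS23], and [DCWY24] telescope $W_1$ errors over adjacent levels for consistency models. Lemma 5.3 is an argument of this kind.

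**Algorithms for Distribution Learning.** For growing latent dimension, there are hardness results for ReLU generators [CLL22] and algorithms for certain polynomial generators [CLLZ23]. We fix $d$ and let the generator be nonparametric. Greedy likelihood maximization for mixtures is due to Li and Barron [LB99], and Lemma 5.2 adapts their analysis. Its statistical part is the minimum complexity argument of [BC91]. That greedy methods can be rate-optimal for rough classes without any incoherence condition is familiar in regression [BCDD08]. Our main new ingredient is the decomposition in Lemma 5.1.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $g_\sharp U$ for a push-forward, and $\nu(f)=\int f\,d\nu$. Measures on finite sets are vectors, and their squares and inequalities are entrywise. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $d,\beta,K$ and never on $D$. We assume that $n$ exceeds such a constant.

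## 2 Generative Model Preliminary

Fix $d\ge3$, $\beta>1$ and $K\ge2$, and put $k=\lceil\beta\rceil-1$. Let $\mathcal H$ be the class of maps $g:[0,1]^d\to\mathbb R^D$ with
$$\|\partial^a g(z)\|\le K\quad(1\le|a|\le k),\qquad \|\partial^a g(z)-\partial^a g(z')\|\le K\|z-z'\|^{\beta-k}\quad(|a|=k).$$
Periodic maps are allowed, so generators on the torus are covered. Let $U$ be uniform on $[0,1]^d$ and let $\mu=g_\sharp U$.

We observe $2n$ independent samples from $\mu$, split into a first batch $X_i=g(Z_i)$ and a second batch $X_i'$, for $1\le i\le n$. The latent points are hidden. The loss is
$$W_1(\nu,\mu)=\sup_{\mathrm{Lip}(f)\le1}\{\nu(f)-\mu(f)\}.$$
Algorithms know $d,\beta,K$. Running time counts real arithmetic operations, comparisons, evaluations of $\exp$, $\log$ and square roots, and uniform random draws.

Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. The image under $g$ of such a cube has diameter at most $Kd\,2^{-j}$.

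## 3 Interpolating the Samples Yields a Small Dictionary

Both of our methods take a parameter $s\in(1,\beta]$. Put
$$J=\Big\lfloor\frac{\log_2n}{2s+d-2}\Big\rfloor,\qquad \rho=2^{-J},\qquad N=\rho^{-d}.$$
Then
$$\rho\asymp n^{-1/(2s+d-2)},\qquad \rho\sqrt{N/n}\le\rho^s.\tag{1}$$
In particular, $n/N$ grows polynomially in $n$.

**Candidate Patches.** Let $\mathcal Z$ be the set of centers of the cubes in $\mathcal Q_{\lceil\beta J\rceil}$, and let $[z]\in\mathcal Z$ be the center of the cube containing $z$. Put $M=\binom{d+k}{d}$. Call $M$ points *unisolvent* if their values determine a polynomial of degree at most $k$.

For every unisolvent tuple $(z_1,\dots,z_M)\in\mathcal Z^M$ and all indices $i_1,\dots,i_M$, form the polynomial map $P:\mathbb R^d\to\mathbb R^D$ of degree at most $k$ with $P(z_m)=X_{i_m}$. Let $\mathcal P$ be the set of these maps. Its size is $n^{O(1)}$.

**Lemma 3.1.** *There is a constant $\lambda\ge Kd$ such that, for every $g\in\mathcal H$, the following hold on an event $\mathcal E$ that depends only on $Z_1,\dots,Z_n$ and has probability at least $1-1/n$. Every cube in $\mathcal Q_J$ contains some $Z_i$. For every $j\le J$ and $Q\in\mathcal Q_j$, some $P_Q\in\mathcal P$ satisfies*
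$$\|P_Q([z])-g(z)\|\le\lambda2^{-j\beta}\qquad(z\in Q).\tag{2}$$

*Proof.* See Appendix A. ∎

The algorithms never need to identify the maps $P_Q$. Let
$$\mathcal Y=\{P(z):P\in\mathcal P,\ z\in\mathcal Z\},$$
and let $\mathcal N\subset\mathcal Y$ be a maximal subset of the first batch with pairwise distances greater than $\lambda\rho$. Distinct points of $\mathcal N$ come from distinct cubes of $\mathcal Q_J$, so $|\mathcal N|\le N$. On $\mathcal E$, every point $g(z)$ is within $\lambda\rho^\beta$ of $\mathcal Y$ and within $2\lambda\rho$ of $\mathcal N$.

**Multi-Level Method.** Set
$$H=\lfloor(\beta-1)J\rfloor,\qquad r_h=24\lambda\,2^{h-H}\rho\quad(0\le h\le H),\qquad L=1+\log(n|\mathcal Y|).$$
Thus $24\lambda\rho^\beta\le r_0\le48\lambda\rho^\beta$ and $L\lesssim\log n$. Let $\mathcal Y_H=\mathcal N$, and let $\mathcal Y_h=\mathcal Y$ for $h<H$.

*Step 1: add noise.* We use the exponential mechanism [MT07],
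$$\kappa_h(y\mid x)=\frac{e^{-\|x-y\|/r_h}}{\sum_{y'\in\mathcal Y_h}e^{-\|x-y'\|/r_h}},\qquad y\in\mathcal Y_h.$$
Given the data, draw $Y_{i,h}\sim\kappa_h(\cdot\mid X_i')$ independently for all $i,h$. For $h\ge1$, put $\Pi_h(x)=\kappa_{h-1}(\cdot\mid x)\otimes\kappa_h(\cdot\mid x)$. Given the first batch, the pairs $(Y_{i,h-1},Y_{i,h})$ are i.i.d. over $i$, with law
$$p_h=\int\Pi_h(g(z))\,dz.$$
Write $w_h$ for the law of $Y_{i,h}$ given the first batch.

*Step 2: build the dictionary.* Fix $h\ge1$. Put $e_j=6\lambda2^{-j\beta}/r_h$ and $\gamma_j=\exp(-3e_j)$ for $j\ge0$, and put $\gamma_{-1}=0$. For all $0\le j\le J$, $Q\in\mathcal Q_j$ and $P,P'\in\mathcal P$, form the vector
$$\frac1{|\mathcal Z|}\sum_{z\in Q\cap\mathcal Z}\big[\gamma_j\Pi_h(P(z))-\gamma_{j-1}\Pi_h(P'(z))\big].\tag{3}$$
Keep the vectors that are nonnegative and nonzero, and normalize them to have mass one. They form the dictionary $\mathcal D_h$.

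*Step 3: fit greedily.* The following procedure takes samples $A_1,\dots,A_n$ in a finite set $\mathcal A$ and a dictionary $\mathcal D$. Let $q_0$ be uniform and let $\eta=1/(n|\mathcal A|)$. At step $t$, set
$$q_t=\frac{q_{t-1}+\alpha\pi}{1+\alpha},\tag{4}$$
where $\pi\in\mathcal D$ and $\alpha\in\{0,n^{-2},2n^{-2},\dots,n^2\}$ maximize $\sum_i\log(q_t(A_i)+\eta)$. Run it for $T=N\lceil\log n\rceil^2$ steps on the pairs $(Y_{i,h-1},Y_{i,h})$ with dictionary $\mathcal D_h$. Call the result $\hat p_h$. All its entries are positive.

*Step 4: reverse the noise.* Draw $\hat Y_H$ from the empirical law $\hat w_H$ of the $Y_{i,H}$. For $h=H,\dots,1$, draw $y$ from the conditional law under $\hat p_h$ of the first coordinate, given that the second equals $\hat Y_h$. Set $\hat Y_{h-1}=y$ if $\|y-\hat Y_h\|\le2Lr_h$, and $\hat Y_{h-1}=\hat Y_h$ otherwise. The estimator $\hat\mu$ is the law of $\hat Y_0$.

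**Local Selection Method.** For $y\in\mathcal N$, define
$$\psi_y(x)=\Big(3-\frac{\|x-y\|}{\lambda\rho}\Big)_+,\qquad \chi_y=\frac{\psi_y}{\max\{1,\sum_{y'}\psi_{y'}\}}.$$
Give $X_i'$ the label $y$ with probability $\chi_y(X_i')$. On $\mathcal E$ these probabilities sum to one; otherwise assign the remainder to any label. Let $n_y$ be the number of samples labeled $y$.

Let $\bar U$ be uniform on $\mathcal Z$, and let $S$ be the constant fixed in Appendix D. The list $\mathcal C_y$ consists of all probability measures proportional to
$$\chi_y\cdot\sum_{l=1}^{S'}(P_l)_\sharp(\bar U|_{Q_l}),\qquad S'\le S,\quad P_l\in\mathcal P,\quad Q_l\in\mathcal Q_J.\tag{5}$$
For each pair in $\mathcal C_y$, compute a 1-Lipschitz function on $\mathbb R^D$ that attains their $W_1$ distance and vanishes at $y$. Let $\mathcal F_y$ be the set of these functions. Following [Yat85], choose $\hat\mu_y\in\mathcal C_y$ to minimize the largest discrepancy over $\mathcal F_y$ from the empirical measure of the samples labeled $y$. Output $\hat\mu_{\rm loc}=\sum_y(n_y/n)\hat\mu_y$.

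**Connection to Diffusion Models.** The multi-level method is a discrete diffusion model with $O(\log n)$ denoising steps, whose denoisers are trained by (4). Its output law can be computed explicitly by matrix multiplication, and can then be sampled in one step. Both estimators return a finitely supported distribution rather than a member of $\mathcal H$.

## 4 Statistical Rates in Polynomial Time

**Arbitrary Generators.** The first result uses smoothness alone.

**Assumption 4.1 (Smooth generator).** The data law is $\mu=g_\sharp U$ for some $g\in\mathcal H$.

**Theorem 4.1 (Main Theorem 1: Arbitrary Generators).** *Under Assumption 4.1, let*
$$s=\min\Big\{\beta,\ 1+\frac{d(\beta-1)}{2\beta}\Big\}.$$
*The multi-level method runs in time $D\,n^{O(1)}$ and satisfies*
$$\mathbb E\,W_1(\hat\mu,\mu)\lesssim n^{-\frac{s}{2s+d-2}}(\log n)^{7/2}.$$
*In particular, if $d\ge2\beta$, then $s=\beta$ and the rate is $\widetilde O(n^{-\beta/(2\beta+d-2)})$.*

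**Remark 4.1.** For $D\ge d$, every estimator has worst-case risk $\gtrsim n^{-\beta/(2\beta+d-2)}$. This lower bound is known [Cha22, TY23], and Appendix E gives the short proof for our class. Theorem 4.1 is therefore optimal up to logarithms when $d\ge2\beta$. For example, $d=8$ and $\beta=4$ give $n^{-2/7}$, against $n^{-1/8}$ for the empirical measure.

**Remark 4.2.** If $d<2\beta$, then $d/2<s<\beta$. The rate is then faster than both $n^{-1/d}$ and $n^{-1/4}$, but slower than the minimax rate.

**Locally Bi-Lipschitz Generators.** The restriction on $\beta$ disappears if the generator does not collapse locally.

**Assumption 4.2 (No local collapse).** We have $\|g(z)-g(z')\|\ge\|z-z'\|/K$ whenever $\|z-z'\|\le1/K$.

Distant parts of the latent cube may still cross, touch or coincide, so the support need not have positive reach.

**Theorem 4.2 (Main Theorem 2: Locally Bi-Lipschitz Generators).** *Under Assumptions 4.1 and 4.2, the local selection method with $s=\beta$ runs in time $D\,n^{O(1)}$ and satisfies*
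$$\mathbb E\,W_1(\hat\mu_{\rm loc},\mu)\lesssim n^{-\frac{\beta}{2\beta+d-2}}\sqrt{\log n}.$$

**Remark 4.3.** The lower bound also holds under Assumption 4.2. In both theorems, the exponent in the running time grows quickly with $d$ and $\beta$. We make no claim of practical efficiency.

## 5 Proof Outline for the Multi-Level Method

This section derives Theorem 4.1 from three lemmas, which are proved in Appendix C. Theorem 4.2 is proved in Appendix D.

### 5.1 Technical Overview

An error in $p_h$ moves mass by about $r_h$. It therefore suffices to learn $p_h$ to accuracy $\rho^s/r_h$ in $\ell_1$. The sample size supports about $N$ mixture components, but searching over all sets of $N$ patches takes exponential time.

Greedy fitting avoids the search, at the price of a squared error of about $V/T$ after $T$ steps. Here $V$ is the relative variance of a one-component random approximation of $p_h$. Sampling one of the $N$ finest patches gives only $V\lesssim N$, which is useless when $T\approx N$.

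We instead approximate $p_h$ from below by an increasing sequence, built from finer and finer patches. The fine increments are numerous, but they carry little mass. Their nonnegativity controls the variance regardless of overlap, and also keeps every likelihood update valid.

### 5.2 A Nonnegative Decomposition with Small Variance

**Lemma 5.1.** *Fix a first batch in $\mathcal E$, take $s$ as in Theorem 4.1, and let $1\le h\le H$. There is a random vector $B$, taking finitely many values that are nonnegative multiples of elements of $\mathcal D_h$, such that*
$$\|B\|_1\le n,\qquad e^{-\theta}p_h\le\mathbb EB\le p_h,\qquad \mathbb E[B^2]\le Vp_h^2,\tag{6}$$
*where $\theta=24\lambda\rho^\beta/r_h\le1$ and $V\lesssim N\rho^{2s}(\log n)^2/r_h^2$.*

*Proof.* See Appendix C.1. ∎

### 5.3 Error of Greedy Fitting

**Lemma 5.2.** *Let $p$ be a positive probability vector on a finite set $\mathcal A$, and let $\mathcal D$ be a fixed finite set of probability vectors. Suppose a random vector $B$, taking finitely many values that are nonnegative multiples of elements of $\mathcal D$, satisfies (6) for $p$ with $\theta\le1$. Put $\Lambda=\log(n|\mathcal A||\mathcal D|)$. If $\log n\le T\le n$, then procedure (4), run on $n$ independent samples from $p$, satisfies*
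$$\mathbb E\|q_T-p\|_1^2\lesssim\theta^2+\frac{\Lambda^3V}{T}+\frac{\Lambda T}{n}.$$

*Proof.* See Appendix C.2. ∎

### 5.4 Proof of Main Theorem 1

The last lemma combines the levels.

**Lemma 5.3.** *On $\mathcal E$,*
$$W_1(\hat\mu,\mu)\lesssim L\rho^\beta+W_1(\hat w_H,w_H)+L\rho\big(\|\hat w_H-w_H\|_1+n^{-1/2}\big)+L\sum_{h=1}^Hr_h\|\hat p_h-p_h\|_1.$$

*Proof.* See Appendix C.3. ∎

Condition on a first batch in $\mathcal E$. The dictionaries are then fixed, $\Lambda\lesssim\log n$, and $\log n\le T\le n$. Lemmas 5.1 and 5.2, together with $r_h\lesssim\rho$ and (1), give
$$r_h^2\,\mathbb E\|\hat p_h-p_h\|_1^2\lesssim\rho^{2\beta}+\rho^{2s}(\log n)^3+\frac{\rho^2N(\log n)^3}{n}\lesssim\rho^{2s}(\log n)^3.$$
Since $H,L\lesssim\log n$, the last term in Lemma 5.3 has expectation $O(\rho^s(\log n)^{7/2})$. By Lemma B.2 and (1), the other terms have expectation $O(\rho^s\log n)$.

The chain always ends within $4Lr_H\lesssim1$ of a sample point. The loss is therefore bounded, and $\mathcal E^c$ contributes $O(1/n)$.

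Finally, all alphabets, dictionaries and step-size grids have size $n^{O(1)}$, and there are at most $Hn$ greedy steps. The dimension $D$ enters only when evaluating patches and computing distances. The running time is thus $D\,n^{O(1)}$. ∎

## 6 Conclusion

When the latent dimension is at least twice the smoothness, the law of an arbitrary smooth generator can be learned at the minimax Wasserstein rate, up to logarithms, in polynomial time. The same holds at every smoothness for locally bi-Lipschitz generators. Whether it holds for degenerate generators with $d<2\beta$ remains open.

## A Proofs in Section 3

*Proof of Lemma 3.1.* Fix unisolvent points $u_1,\dots,u_M\in(0,1)^d$. By continuity, there is $c>0$ such that the balls of radius $2c$ around them lie in $(0,1)^d$, and any choice of one point from each ball is unisolvent, with Lagrange polynomials bounded by a constant on $[0,1]^d$.

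Rescale this configuration to each cube $Q\in\mathcal Q_j$, $j\le J$. Let $\mathcal E$ be the event that every rescaled copy of every ball of radius $c$ around a point $u_m$ contains some $Z_i$. A union bound gives
$$\mathbb P(\mathcal E^c)\le2NM\exp(-c'n/N)\le1/n.$$

Work on $\mathcal E$ and fix $Q\in\mathcal Q_j$. Pick $Z_{i_m}$ in its $m$-th ball. Rounding moves a point by $O(\rho^\beta)=o(\rho)$, so the points $[Z_{i_m}]$ lie in the rescaled balls of radius $2c$. Let $P_Q\in\mathcal P$ interpolate the values $X_{i_m}$ at these points.

Let $G_Q$ be the degree-$k$ Taylor polynomial of $g$ at the center of $Q$. Taylor's theorem, applied to $\langle v,g\rangle$ for unit vectors $v$, gives $\|g-G_Q\|\lesssim2^{-j\beta}$ on $Q$. Also $\|g([z])-g(z)\|\lesssim\rho^\beta\le2^{-j\beta}$. Hence $\|P_Q-G_Q\|\lesssim2^{-j\beta}$ at the interpolation points, and Lagrange's formula extends this bound to all of $Q$. The triangle inequality gives (2). ∎

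## B Auxiliary Lemmas

**Lemma B.1.** *For all $x,x'\in\mathbb R^D$ and $h\ge1$,*
$$\Pi_h(x')\le\exp(6\|x-x'\|/r_h)\,\Pi_h(x).$$
*On $\mathcal E$, if $h\ge0$, $x=g(z)$ and $Y\sim\kappa_h(\cdot\mid x)$, then $\mathbb P(\|Y-x\|>Lr_h)\le1/n$ and $\mathbb E\|Y-x\|^2\lesssim L^2r_h^2$.*

*Proof.* Replacing $x$ by $x'$ changes the numerator and the denominator of $\kappa_h$ by factors of at most $e^{\|x-x'\|/r_h}$. The first claim follows from $2/r_{h-1}+2/r_h=6/r_h$.

On $\mathcal E$, some point of $\mathcal Y_h$ is within $r_h$ of $x$, so the denominator is at least $e^{-1}$. Thus
$$\mathbb P\big(\|Y-x\|>(1+u)r_h\big)\le|\mathcal Y|e^{-u}\qquad(u\ge0),$$
which gives the other two claims. ∎

The next lemma is the usual dyadic bound for empirical measures; see [WB19].

**Lemma B.2.** *Let $w$ be a distribution on $\mathcal N$ and let $\hat w$ be the empirical law of $n$ independent draws from it. Then $\mathbb E\|\hat w-w\|_1\le\sqrt{N/n}$ and $\mathbb E\,W_1(\hat w,w)\lesssim\rho\sqrt{N/n}$.*

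*Proof.* By Cauchy–Schwarz, an empirical distribution on $m$ symbols has expected $\ell_1$ error at most $\sqrt{m/n}$. This gives the first claim.

Identify each $y=X_i\in\mathcal N$ with the cube of $\mathcal Q_J$ containing $Z_i$. For every dyadic cube $Q$ choose $x_Q\in g(Q)$, with $x_Q=y$ on the cubes just identified. Telescoping a 1-Lipschitz function along the ancestors of each cube gives
$$W_1(\hat w,w)\le\sum_{j=1}^J\lambda2^{1-j}\sum_{Q\in\mathcal Q_j}|\hat w(Q)-w(Q)|.$$
The expectation is $\lesssim n^{-1/2}\sum_{j\le J}2^{j(d/2-1)}$, which is $\lesssim\rho\sqrt{N/n}$ because $d\ge3$. ∎

## C Proofs in Section 5

### C.1 Proof of Lemma 5.1

Write $\Pi=\Pi_h$. For $z\in Q\in\mathcal Q_j$, define the vector
$$m_j(z)=\gamma_j\,\Pi(P_Q([z])),$$
and put $m_{-1}=0$. By (2) and Lemma B.1,
$$\exp(-4e_j)\,\Pi(g(z))\le m_j(z)\le\exp(-2e_j)\,\Pi(g(z)).\tag{7}$$
For $j\ge1$ we have $e_{j-1}=2^\beta e_j\ge2e_j$. The upper bound for $m_{j-1}$ is therefore at most the lower bound for $m_j$. Consequently,
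$$0\le m_j(z)-m_{j-1}(z)\le\omega_j\,\Pi(g(z)),\tag{8}$$
where $\omega_0=1$ and $\omega_j=\min\{1,4e_{j-1}\}$ for $j\ge1$. Since $r_h\lesssim\rho$, in both cases
$$r_h\omega_j\lesssim\min\{\rho,2^{-j\beta}\}.\tag{9}$$

For $Q\in\mathcal Q_j$, put $v_Q=\int_Q(m_j-m_{j-1})\,dz$. This is the vector (3) with $P=P_Q$ and with $P'$ the patch of the parent of $Q$, or any $P'$ if $j=0$. By (8), it is a nonnegative multiple of an element of $\mathcal D_h$, and $\|v_Q\|_1\le2^{-jd}$.

Choose $j$ uniformly from $\{0,\dots,J\}$, then choose $Q$ uniformly from $\mathcal Q_j$, and set
$$B=(J+1)2^{jd}v_Q.$$
Then $\|B\|_1\le J+1\le n$. The sum defining $\mathbb EB$ telescopes to $\int m_J\,dz$. So (7) gives $e^{-\theta}p_h\le\mathbb EB\le p_h$ with $\theta=4e_J=24\lambda\rho^\beta/r_h\le1$.

Because the $v_Q$ are nonnegative,
$$\sum_{Q\in\mathcal Q_j}v_Q^2\le\Big(\sum_{Q\in\mathcal Q_j}v_Q\Big)^2\le\omega_j^2p_h^2.$$
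Thus $\mathbb E[B^2]\le Vp_h^2$ with $V=(J+1)\sum_{j=0}^J2^{jd}\omega_j^2$. By (9), it remains to show that
$$2^{jd}\min\{\rho,2^{-j\beta}\}^2\le\rho^{2s-d}\qquad(0\le j\le J).$$
If $d\ge2\beta$, then $s=\beta$, and the left side is at most $2^{j(d-2\beta)}\le\rho^{2\beta-d}$. If $d<2\beta$, it is at most
$$2^{jd}\rho^{2-d/\beta}(2^{-j\beta})^{d/\beta}=\rho^{2-d/\beta},$$
and in this case $2-d/\beta=2s-d$. ∎

### C.2 Proof of Lemma 5.2

Put $c=\|\mathbb EB\|_1\in[e^{-1},1]$ and $\tilde p=\mathbb EB/c$. The function $W=\log(\mathbb EB/p)$ takes values in $[-\theta,0]$. By Hoeffding's lemma,
$$\mathrm{KL}(p\,\|\,\tilde p)=\log p(e^W)-p(W)\le\theta^2/8.\tag{10}$$

**Optimization error.** Fix the samples and define
$$\Delta_t=\frac1n\sum_{i=1}^n\log\frac{\tilde p(A_i)}{q_t(A_i)+\eta},\qquad \tau=\frac{\log n}{T}\le1.$$
We compare the greedy step from $q=q_{t-1}$ with a random step. Write $\tau B/c=\alpha\pi$ with $\pi\in\mathcal D$. Then $\mathbb E\alpha=\tau$ and $\alpha\le en\le n^2$. Round $\alpha$ up to a grid value $\bar\alpha$, and let $q'$ be the update (4) with $(\bar\alpha,\pi)$. Since
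$$q'+\eta\ge\frac{q+\eta+\tau B/c}{1+\bar\alpha},$$
every symbol $a$ satisfies
$$\log\frac{q'(a)+\eta}{q(a)+\eta}\ge\log(1+\tau R\xi)-\alpha-n^{-2},\qquad R=\frac{\tilde p(a)}{q(a)+\eta},\quad \xi=\frac{B(a)}{\mathbb EB(a)}.\tag{11}$$
Here $\xi\ge0$, $\mathbb E\xi=1$ and $\mathbb E\xi^2\le e^2V$.

Let $\tilde R=(1+\log R)_+$. Then $\tilde R\le R$, and $\tilde R\le2\Lambda$ because $R\le1/\eta$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we get
$$\mathbb E\log(1+\tau R\xi)\ge\mathbb E\log(1+\tau\tilde R\xi)\ge\tau(1+\log R)-2e^2\tau^2\Lambda^2V.$$
Average (11) over $B$ and over $a=A_1,\dots,A_n$. The greedy step gains at least this average, so
$$\Delta_t\le(1-\tau)\Delta_{t-1}+2e^2\tau^2\Lambda^2V+n^{-2}.$$
We have $\Delta_0\le\Lambda$ and $(1-\tau)^T\le1/n$. Iterating gives, for every sample,
$$\Delta_T\le\bar\Delta:=\frac{2\Lambda}{n}+\frac{2e^2\Lambda^3V}{T}.\tag{12}$$

**Statistical error.** Let $\mathcal G$ be the set of vectors reachable by $T$ updates of the form (4). It does not depend on the samples, and $\log|\mathcal G|\lesssim\Lambda T$. For $q\in\mathcal G$, put
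$$\Gamma(q)=\sum_a\sqrt{p(a)(q(a)+\eta)}.$$
By independence,
$$\mathbb E\sum_{q\in\mathcal G}\Gamma(q)^{-n}\prod_{i=1}^n\sqrt{\frac{q(A_i)+\eta}{p(A_i)}}=|\mathcal G|.$$
Keep only the term $q=q_T$ and apply Jensen's inequality. With (10) and (12), this gives
$$\mathbb E[-\log\Gamma(q_T)]\le\frac{\log|\mathcal G|}{n}+\frac12\Big(\frac{\theta^2}8+\bar\Delta\Big).$$
The vector $q+\eta$ has mass $1+1/n$, so
$$\big\|\sqrt p-\sqrt{q+\eta}\big\|^2=2+\frac1n-2\Gamma(q)\le\frac1n-2\log\Gamma(q).$$
By Cauchy–Schwarz, $\|p-q\|_1\le3\|\sqrt p-\sqrt{q+\eta}\|+1/n$. The last three bounds prove the lemma. ∎

### C.3 Proof of Lemma 5.3

At level $h$, call a pair $(y,y')$ *far* if $\|y-y'\|>2Lr_h$. By Lemma B.1, far pairs have $p_h$-probability at most $2/n$. Let $\tilde p_h$ be the image of $\hat p_h$ under the map that replaces each far pair $(y,y')$ by $(y',y')$. Then
$$\varepsilon_h:=\|\tilde p_h-p_h\|_1\le\|\hat p_h-p_h\|_1+4/n.$$

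Let $\hat w_h$ be the law of $\hat Y_h$, and let $\nu_h$ be the law of $(\hat Y_{h-1},\hat Y_h)$. The measures $\nu_h$ and $\tilde p_h$ have the same conditional law given the second coordinate. Their $\ell_1$ distance is thus the distance between their second marginals, which is at most $\|\hat w_h-w_h\|_1+\varepsilon_h$. Therefore
$$\|\hat w_{h-1}-w_{h-1}\|_1\le\|\nu_h-p_h\|_1\le\|\hat w_h-w_h\|_1+2\varepsilon_h,$$
and by induction
$$\|\nu_h-p_h\|_1\le\|\hat w_H-w_H\|_1+2\sum_{l\ge h}\varepsilon_l.\tag{13}$$

Let $f$ be 1-Lipschitz and put $F(y,y')=f(y)-f(y')$. Telescoping over the levels gives
$$(\hat w_0-w_0)(f)=(\hat w_H-w_H)(f)+\sum_{h=1}^H(\nu_h-p_h)(F).$$
The measure $\nu_h$ charges no far pair. By Cauchy–Schwarz and Lemma B.1, far pairs contribute $O(Lr_hn^{-1/2})$ to $p_h(|F|)$. Hence
$$|(\nu_h-p_h)(F)|\lesssim Lr_h\big(\|\nu_h-p_h\|_1+n^{-1/2}\big).$$
Insert (13), sum over $h$, and use $\sum_{h\le l}r_h\le2r_l$. This bounds $W_1(\hat w_0,w_0)$ by the last three terms of the lemma. Finally, $\hat\mu=\hat w_0$, and Lemma B.1 gives $W_1(w_0,\mu)\lesssim Lr_0\lesssim L\rho^\beta$. ∎

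## D Proof for the Local Selection Method

**Bounded overlap.** Divide $[0,1]^d$ into a constant number of pieces of diameter at most $1/K$. By Assumption 4.2, the preimage of a ball of radius $4\lambda\rho$ meets each piece in a set of diameter at most $8K\lambda\rho$. The preimage is therefore covered by at most $S$ cubes of $\mathcal Q_J$, for a constant $S$.

In particular, such a ball contains at most $S$ points of $\mathcal N$. So at most $S$ of the functions $\psi_y$ are nonzero near any point, and each $\chi_y$ is $O(1/\rho)$-Lipschitz on $\mathbb R^D$.

Condition on a first batch in $\mathcal E$. Put $w_y=\mu(\chi_y)$ and $\mu_y=\chi_y\mu/w_y$, so that $\mu=\sum_yw_y\mu_y$. On the cube of $\mathcal Q_J$ that produced $y$, we have $\chi_y\circ g\ge2/(3S)$. Hence $w_y\gtrsim\rho^d$.

**Approximation.** Let $\sigma$ be the measure (5) formed from distinct cubes $Q$ covering the preimage of the ball of radius $4\lambda\rho$ around $y$, with their patches $P_Q$. If $f$ is 1-Lipschitz and $f(y)=0$, then $f\chi_y$ is $O(1)$-Lipschitz. By (2),
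$$|\sigma(f)-w_y\mu_y(f)|\lesssim\rho^{d+\beta},\qquad |\sigma(1)-w_y|\lesssim\rho^{d+\beta-1}.$$
Thus $\sigma(1)>0$, and $\bar\sigma=\sigma/\sigma(1)$ belongs to $\mathcal C_y$. We have $|\bar\sigma(f)|\lesssim\rho$ and
$$w_y(\bar\sigma-\mu_y)(f)=(w_y-\sigma(1))\,\bar\sigma(f)+\sigma(f)-w_y\mu_y(f).$$
It follows that $W_1(\bar\sigma,\mu_y)\lesssim\rho^\beta$.

**Selection.** Given the labels, the samples labeled $y$ are i.i.d. from $\mu_y$. For $n_y\ge1$, let $\delta_y$ be the largest deviation over $\mathcal F_y$ between their empirical measure and $\mu_y$. These functions are $O(\rho)$ on the support of $\mu_y$, so Hoeffding's maximal inequality gives
$$\mathbb E[\delta_y\mid\text{labels}]\lesssim\rho\sqrt{\log n/n_y}.$$
The class $\mathcal F_y$ attains $W_1(\hat\mu_y,\bar\sigma)$. By the choice of $\hat\mu_y$,
$$W_1(\hat\mu_y,\bar\sigma)\le2W_1(\bar\sigma,\mu_y)+2\delta_y.$$
With $\hat w_y=n_y/n$, Cauchy–Schwarz then yields
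$$\mathbb E\sum_y\hat w_yW_1(\hat\mu_y,\mu_y)\lesssim\rho^\beta+\rho\sqrt{N\log n/n}.$$
Each $\mu_y$ is supported within $3\lambda\rho$ of $y$, so
$$W_1\Big(\sum_y\hat w_y\mu_y,\ \mu\Big)\le W_1(\hat w,w)+3\lambda\rho\|\hat w-w\|_1.$$
Add these two bounds and apply Lemma B.2 and (1). The risk on $\mathcal E$ is $O(\rho^\beta\sqrt{\log n})$. The loss is always bounded, so $\mathcal E^c$ contributes $O(1/n)$.

**Running time.** There are $n^{O(1)}$ candidates, each supported on $n^{O(1)}$ points. An optimal potential for a pair is a dual solution of a minimum cost flow problem, which can be found in strongly polynomial time [Orl93]. It extends to $\mathbb R^D$ by $x\mapsto\min_u\{f(u)+\|x-u\|\}$, with $u$ ranging over the two supports. This proves Theorem 4.2. ∎

## E Proof of the Lower Bound

Regard $\mathbb R^d$ as a subspace of $\mathbb R^D$, and take $s=\beta$ in (1). Fix a smooth nonzero $\phi\ge0$ supported in $[1/4,3/4]^d$. Let $a_Q$ be the lower corner of $Q$ and let $\mathbf u$ be the first coordinate vector. For $b\in\{0,1\}^{\mathcal Q_J}$, define
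$$g_b(z)=z+c\rho^\beta\sum_Qb_Q\,\phi\Big(\frac{z-a_Q}\rho\Big)\mathbf u,\qquad \mu_b=(g_b)_\sharp U.$$
For a small constant $c$, each $g_b$ satisfies Assumptions 4.1 and 4.2 and maps every cube of $\mathcal Q_J$ diffeomorphically onto itself. The density of $\mu_b$ is $1+O(c\rho^{\beta-1})$.

If $b$ and $b'$ differ in one coordinate, the densities agree outside one cube. The Kullback–Leibler divergence between the laws of the $2n$ samples is then $O(c^2n\rho^{2\beta+d-2})=O(c^2)$. For small $c$, their total variation distance is at most $1/2$.

Fix a Lipschitz function $\zeta$ supported in $[0,1]^d$ with $\zeta(x)=x_1$ on $[1/8,7/8]^d$. For arbitrary $b,b'$, the function
$$f(x)=\rho\sum_Q(b_Q-b_Q')\,\zeta\Big(\frac{x-a_Q}{\rho}\Big)$$
is $O(1)$-Lipschitz, and $(\mu_b-\mu_{b'})(f)=c\rho^{\beta+d}\|b-b'\|_1\int\phi$. Thus $W_1(\mu_b,\mu_{b'})\gtrsim\rho^{\beta+d}\|b-b'\|_1$.

By Assouad's lemma [Tsy09, Theorem 2.12], the total variation bound forces every estimator of $b$ to have worst-case expected Hamming error at least $N/4$. Apply this to the index of the measure $\mu_b$ nearest to a given distribution estimator. The worst-case $W_1$ risk of that estimator is then
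$$\gtrsim N\rho^{\beta+d}=\rho^\beta\asymp n^{-\beta/(2\beta+d-2)}.\qquad\blacksquare$$
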